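# Quickest Detection of Significant Events in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An event spreads along the edges of a network of $L$ nodes and must be detected as soon as it has reached $\eta$ of them. For a fixed network, the first-order optimal delay is known and does not depend on the topology. We determine the optimal delay, up to an error $o(\text{delay}+\log L)$, when $L\to\infty$ and $\eta\le L/2$ may grow with $L$. We treat fully connected networks and sparse networks. The latter have subpolynomial degrees, a spanning tree with at least $L/4$ leaves, and $\eta$ at least a power of $L$.

The two observation laws are known and satisfy an exponential moment condition. The probability of a false alarm by time $t$ is at most $t/\gamma$, where $\gamma$ exceeds every power of $\log L$. During the detection period, the number of affected nodes beyond $\eta-1$ either is at most about $\log\gamma$ or keeps a single polynomial order.

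The optimal delay has an explicit form in which the effective network size is $L$ for fully connected networks and $\eta$ for sparse ones. For example, in a sparse network with $\log\gamma=\eta^{o(1)}$, an event that overshoots the threshold by $\eta^\sigma$ nodes, $0<\sigma\le1$, has optimal delay $((1-2\sigma)^++o(1))(\log\eta)/C$, where $C$ is the Chernoff information. The optimum is attained with nearly linear work per time step and without knowledge of the propagation. Rules that ignore the edges can be slower by an unbounded factor.

## 1 Introduction

In quickest change detection, a sequence of observations is monitored for a change in distribution, and detection delay is traded against false alarms. When the observations come from a network, as in the monitoring of epidemics or malicious code, a change at a few nodes often needs no response. Zou, Veeravalli, Li and Towsley [1] therefore asked for an alarm once a spreading event has affected $\eta$ nodes. Their S-CuSum and N-CuSum algorithms are first-order optimal for a fixed network as the false alarm rate $1/\gamma$ tends to zero.

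That limit leaves two questions open. The first is what can be achieved in a large network. The false alarm bound of [1] contains a polynomial of degree $L-\eta$, and the analysis keeps $L$ fixed. The second is what the topology is worth. N-CuSum uses the edges and does better in simulations than S-CuSum, which ignores them, yet their first-order delays coincide.

We answer both questions for fully connected and sparse networks. The new difficulty is that a large insignificant event must be tolerated. Some of its many nodes look unaffected, and some unaffected nodes look affected. The delay is determined by the tradeoff between these two errors.

### 1.1 Related Works

The closest work on the model is [1]; growing anomalies are studied further in [2]. For $\eta=1$ and no graph structure, the problem is multi-stream change detection [3–5], surveyed in [6]. The closest large-network result is that of Chan [7], who found the optimal delay for $\eta=1$ and simultaneous Gaussian mean shifts; see also [8]. His constants extend the Ingster–Donoho–Jin boundary [9, 10], whose form for general distributions is given in [11]. Our formula reduces to Chan's in his setting. We know of no earlier sharp delay for growing $\eta$.

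In fixed-sample problems, Carpentier and Verzelen [12] obtain rates for testing the number of nonzero Gaussian means with unknown amplitudes. The sum of two square roots that appears below is familiar from exact support recovery [13]. Connected clusters of thresholded observations are used for detection in [14] and in N-CuSum. Sridhar and Poor [15] study the different task of locating the source of a cascade.

Several tools are borrowed. Soft thresholding of local statistics appears in [5, 16], and counting threshold exceedances is the idea behind higher criticism [10]. The tradeoff between two error exponents is due to Hoeffding [17]. Our lower bound splits a common component off two distributions, as in the analysis of shuffling in differential privacy [18].

### 1.2 Contributions

The results hold under the assumptions of Section 2 and for the two propagation regimes defined in Section 4.

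1. We find the optimal delay in fully connected networks (Theorem 4) and in sparse networks (Theorem 5). The formula contains that of [1] as the case in which the delay is much larger than $\log L$.
2. We construct algorithms that attain it with nearly linear work per step. They combine a modified S-CuSum statistic with tests that count the affected nodes without identifying them.
3. We show that topology matters at first order. In a sparse network the optimal delay depends on $\eta$ in place of $L$, and no rule that ignores the edges obtains this gain (Corollary 1).

### 1.3 Paper Organization

Section 2 gives the model. Sections 3 and 4 present the algorithm and its optimality for fully connected networks. Section 5 treats sparse networks. Section 6 evaluates the formulas, and Section 7 discusses what remains open. The longer proofs are in the appendices.

## 2 Problem Formulation

Let $G=(V,E)$ be a connected graph with $L$ nodes. The samples $X_i[t]$, $i\in V$, $t\ge1$, are independent, with density $f_0$ for $t<\nu_i$ and $f_1$ for $t\ge\nu_i$. The vector $\boldsymbol\nu$ of change-points is deterministic and unknown. It is *admissible* if $S_t=\{i:\nu_i\le t\}$ is empty or connected for every $t$.

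Order the change-points as $\nu_{(1)}\le\dots\le\nu_{(L)}$, and put $k=\eta-1$. The first $k$ affected nodes form the *bulk*, and the later ones are *excess nodes*. The propagation after time $\nu_{(\eta)}$ is described by

$$\delta_j=\nu_{(k+j)}-\nu_{(\eta)},\qquad \boldsymbol D=(\delta_j)_{1\le j\le L-k},\qquad m(t)=\#\{j:\delta_j<t\}.$$

Thus $\delta_1=0$, and $\delta_j=\infty$ is allowed. The delay criterion is that of [1]:

$$J_{\boldsymbol D}(\tau)=\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}\big[\tau-\nu_{(\eta)}\mid\tau\ge\nu_{(\eta)}\big],$$

where the supremum is over admissible $\boldsymbol\nu$ with $\nu_{(\eta)}<\infty$ and the given $\boldsymbol D$. Our upper bounds hold conditionally on any past, so all results also hold for Lorden's criterion.

Let $\mathcal C_\gamma$ be the class of stopping times such that

$$\mathbb P_{\boldsymbol\nu}(\tau\le t)\le t/\gamma\quad\text{for all } t \text{ and all admissible }\boldsymbol\nu\text{ with }\nu_{(\eta)}>t.\tag{1}$$

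This implies a worst-case average run length of at least $\gamma/2$. It is the guarantee actually established in the proof of [1, Theorem 1], and a similar linear condition is used in [19]. A constraint on the mean alone would allow an insignificant event to trigger a prompt alarm with probability close to one. Our lower bounds are for the class (1).

The densities $f_0\ne f_1$ are fixed and mutually absolutely continuous. We assume that

$$\psi(s)=\log\int f_0^{1-s}f_1^{s}$$

is finite on an open interval containing $[0,2]$. Limits are taken along a sequence of problems with

$$L\to\infty,\qquad \eta\le L/2,\qquad \log\log L=o(\log\gamma).$$

The networks belong to one of two classes, each with an *effective size* $n$.

* **Fully connected:** $G$ is complete, and $n=L$.
* **Sparse:** $\log L=O(\log\eta)$, the maximum degree is $d=\eta^{o(1)}$, and $G$ has a spanning tree with at least $L/4$ leaves. Here $n=\eta$.

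Every connected graph of minimum degree at least three has such a tree [20], as does a large square lattice. In both classes, $\log n$ and $\log L$ have the same order.

**Notation**

We write $x=\log\gamma$ and $\log^+z=(\log z)^+$. The Kullback–Leibler numbers are $I=\psi'(1)$ and $I_0=-\psi'(0)$, and $C=-\min_{[0,1]}\psi$ is the Chernoff information. Let $Z_i[t_1,t_2]$ be the log-likelihood ratio of $f_1$ to $f_0$ at node $i$ over times $t_1,\dots,t_2$. The same statistic for $w$ generic samples is $Z_w$, and $P_0,P_1$ denote sampling from $f_0,f_1$.

A log-likelihood ratio is stochastically larger under $f_1$ than under $f_0$. For $0\le s\le1$, Markov's inequality gives

$$P_0(Z_w\ge\theta)\le e^{w\psi(s)-s\theta},\qquad P_1(Z_w\le\theta)\le e^{w\psi(s)+(1-s)\theta}.\tag{2}$$

## 3 Fully Connected Networks

### 3.1 The Census Algorithm

The algorithm has an integer parameter $g\ge3$, which tends to infinity arbitrarily slowly, with $g\le\log L$. At each time $t$ it applies two kinds of test to a candidate set $U\subseteq V$. No test fires if $|U|<\eta$. In this section $U=V$.

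**Sum test.** For $s\in\{1/g,2/g,\dots,1\}$, define the tilted CuSum statistics

$$W_i^s[t]=\big(W_i^s[t-1]+sZ_i[t,t]-\psi(s)\big)^+,\qquad W_i^s[0]=0.$$

Put $Y_i[t]=\max_sW_i^s[t]$, $\kappa=1-1/g$ and $c=\log^+(g^3|U|/x)$. The test fires if

$$\min_{A\subseteq U,\ |A|=k}\ \sum_{i\in U\setminus A}\big(\kappa Y_i[t]-c\big)^+\ \ge\ (1+1/g)x+\log2.\tag{3}$$

With the single tilt $s=1$, $\kappa=1$ and $c=0$, the left side would be the S-CuSum statistic. The other tilts serve the weakest of the many affected nodes, whose log-likelihood ratios grow at an atypically small rate.

**Count tests.** Let $\mathcal G=\{\lceil i(\log L)/g\rceil:1\le i\le g^2\}$. For $w,\theta\in\mathcal G$ with $w\le t$, put

$$\hat N=\#\{i\in U:Z_i[t-w+1,t]\ge\theta\},\qquad p=P_0(Z_w\ge\theta),\qquad q=P_1(Z_w\ge\theta).$$

Let $N_0$ be the sum of independent $\mathrm{Bin}(k,q)$ and $\mathrm{Bin}(|U|-k,p)$ variables. The test fires if $\hat N$ reaches the smallest integer $z$ with $\mathbb P(N_0\ge z)\le1/(2g^4\gamma)$.

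The *Census algorithm* $\hat\tau$ stops the first time any test fires. The critical values are tabulated in advance. Window sums come from stored cumulative sums, and (3) needs one linear-time selection. The cost is therefore $O(g^4L)$ operations per step.

### 3.2 Bound on the False Alarm Probability

**Theorem 1.** *If $|S_t|\le k$ and $U$ is independent of the samples up to time $t$, then some test fires at time $t$ with probability at most $1/\gamma$. In particular, $\hat\tau\in\mathcal C_\gamma$.*

*Proof.* Condition on $U$. For $i\notin S_t$, Ville's inequality applied backward from time $t$ gives $\mathbb P(W_i^s[t]\ge y)\le e^{-y}$. Hence $\mathbb Ee^{\kappa W_i^s[t]}\le g$ and $\mathbb Ee^{\kappa Y_i[t]}\le g^2$.

The left side of (3) is at most the corresponding sum over $U\setminus S_t$. The exponential of that sum has mean at most

$$(1+g^2e^{-c})^{|U|}\le e^{x/g}.$$

So the sum test fires with probability at most $1/(2\gamma)$.

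In a count test the nodes contribute independently, with probability $p$ outside $S_t$ and at most $q$ inside it. Since $p\le q$, the count is stochastically at most $N_0$. There are at most $g^4$ count tests, and a union bound finishes the proof. □

## 4 Asymptotic Analysis

The optimal delay is expressed through two functions. For $a\ge b$, let

$$H(a,b)=\begin{cases}\displaystyle\inf_{0<s<1}\frac{(1-s)a+sb}{-\psi(s)},&b\ge0,\\[3mm]\displaystyle\sup_{1<s\le2}\frac{\big((s-1)a+(2-s)b\big)^+}{\psi(s)},&b\le0.\end{cases}\tag{4}$$

Both expressions equal $a/I$ at $b=0$, and $H(a,a)=a^+/C$. For $t,b\ge0$, let

$$\rho(t,b)=\sup_{0<s<1}\frac{-t\psi(s)-sb}{1-s}.$$

Both functions are positively homogeneous. They are also continuous, because a finite, lower semicontinuous convex function on a polyhedron is continuous [21, Theorem 10.2].

Convexity of $\psi$ gives $0\le\rho(t,b)\le It=\rho(t,0)$, and $\rho(t,b)>0$ exactly when $tI_0>b$. Since $\rho(\cdot,b)$ is convex and vanishes at zero,

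$$\rho(t,b)<\rho(t',b)\quad\text{whenever }t<t'\text{ and }\rho(t',b)>0.\tag{5}$$

For $a>0$ and $0\le b\le a$, the value $H(a,b)$ is the solution $t$ of $\rho(t,b)=a$.

We consider two regimes, and define a delay $T_{\boldsymbol D}$ in each.

**Gradual propagation.** Put $a_0=\log^+(n/x)$, $b_0=\log^+(\eta/x)$ and

$$\phi_j(t)=\Big(\min\{I(t-\delta_j),\ \rho(t,b_0)\}-a_0\Big)^+,\qquad T_{\boldsymbol D}=\min\Big\{t\in\mathbb N:\sum_j\phi_j(t)\ge x\Big\}.\tag{6}$$

The propagation is *gradual* if $m(2\lambda)\le xe^{o(\lambda)}$, where $\lambda=T_{\boldsymbol D}+\log n$.

**Massive propagation.** The propagation is *massive* if there are integers $\Delta\ge x$ and $t_0=o(\log n)$ with

$$m(t_0)\ge\Delta,\qquad m(A\log n)\le\Delta n^{o(1)}\ \text{ for every fixed }A.\tag{7}$$

In this case

$$T_{\boldsymbol D}=H(a,b),\qquad a=\log\frac{(n+\Delta)x}{\Delta^2},\qquad b=\log\frac{(\eta+\Delta)x}{\Delta^2}.\tag{8}$$

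If (7) holds with $\Delta<x$, the propagation is gradual. This follows from (7) when $\lambda=O(\log n)$, and from $m\le L$ when $\lambda/\log n\to\infty$. The two regimes therefore include a jump of any size, and polynomial growth $m(t)\approx\Delta t^r$ with fixed $r$ and any $\Delta\ge1$.

### 4.1 Example: A Single Jump

Suppose that $\delta_1=\dots=\delta_\Delta=0$, that no further node is affected, and that $\log\gamma=n^{o(1)}$. Then (6) and (8) give

$$T_{\boldsymbol D}=\begin{cases}(1+o(1))\,H\big(\log n+\tfrac1\Delta\log\gamma,\ \log\eta\big),&\Delta\text{ fixed},\\[1mm]H\big(\log(n/\Delta^2),\ \log(\eta/\Delta^2)\big)+o(\log n),&n^\epsilon\le\Delta\le\eta,\end{cases}\tag{9}$$

for any fixed $\epsilon>0$.

The second line has a simple interpretation. For $b\ge0$, about $H(a,b)$ samples are needed to classify one node with false positive rate $e^{-a}$ and miss rate $e^{-b}$. A count test subtracts the expected numbers of both errors, so only their fluctuations matter. It can therefore detect $\Delta$ extra nodes while misclassifying almost $\Delta^2$ nodes.

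### 4.2 Asymptotic Universal Lower Bound on the Delay

**Theorem 2.** *For fully connected or sparse networks, and gradual or massive propagation,*

$$\inf_{\tau\in\mathcal C_\gamma}J_{\boldsymbol D}(\tau)\ge T_{\boldsymbol D}-o(T_{\boldsymbol D}+\log n).$$

*Proof.* See Appendix B. □

An insignificant event can imitate a significant one in two ways. It can omit an excess node, or it can keep that node and omit a bulk node instead. These choices produce the two terms of the minimum in (6).

### 4.3 Asymptotic Upper Bound on the Delay

**Theorem 3.** *For fully connected networks, and gradual or massive propagation,*

$$J_{\boldsymbol D}(\hat\tau)\le T_{\boldsymbol D}+o(T_{\boldsymbol D}+\log L).$$

*Proof.* See Appendix C. □

### 4.4 Asymptotic Optimality of Census

**Theorem 4** (Census, Asymptotic Optimality). *For fully connected networks, and gradual or massive propagation, both $J_{\boldsymbol D}(\hat\tau)$ and $\inf_{\tau\in\mathcal C_\gamma}J_{\boldsymbol D}(\tau)$ equal*

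$$T_{\boldsymbol D}+o(T_{\boldsymbol D}+\log L),$$

*where $T_{\boldsymbol D}$ is computed with $n=L$.*

*Proof.* Combine Theorems 1, 2 and 3. □

If $T_{\boldsymbol D}/\log L\to\infty$, then $a_0$ and $b_0$ are negligible in (6). To first order, $T_{\boldsymbol D}$ then solves $I\sum_j(t-\delta_j)^+=\log\gamma$, which is the delay in [1, Theorem 4].

## 5 Sparse Networks

### 5.1 The N-Census Algorithm

In a sparse network, a short additional window of samples confines the event to a set not much larger than the event itself. Let $g\to\infty$ so slowly that $g^2\log d=o(\log L)$, and put

$$h=\Big\lceil\frac{3(\log L)/g+2\log d+\log g}{C}\Big\rceil=o(\log L).$$

At time $t+h$, for $t=1,2,\dots$, the *N-Census algorithm* $\bar\tau$ does the following.

1. Call node $i$ *positive* if $Z_i[t+1,t+h]\ge0$.
2. Call a node a *seed* if it lies in a connected component of positive nodes with at least $g$ members.
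3. Let $U_t$ be the set of nodes within distance $g^2$ of a seed.
4. Run the tests of Section 3.1 for time $t$ with $U=U_t$, and stop if one fires.

Steps 2 and 3 are breadth-first searches, so the cost is $O(g^4L+|E|)$ per step. The set $U_t$ uses only samples taken after time $t$. It is therefore independent of the data in step 4, and Theorem 1 gives $\bar\tau\in\mathcal C_\gamma$.

### 5.2 Performance Analysis of the N-Census Algorithm

**Lemma 1.** *For sparse networks with $L$ large, if $\boldsymbol\nu$ is admissible and $|S_t|\ge\eta$, then with probability at least $1-2L^{-2}$,*

$$S_t\subseteq U_t\qquad\text{and}\qquad|U_t|\le d^{g^2+g+1}|S_{t+h}|=n^{o(1)}|S_{t+h}|.$$

*Proof.* By (2), a node of $S_t$ fails to be positive with probability at most $e^{-hC}\le L^{-3/g}d^{-2}g^{-1}$. The same bound applies to a node outside $S_{t+h}$ being positive.

A ball of radius $r$ has at most $d^{r+1}$ nodes. Since $S_t$ is connected and $d^{g^2+1}<\eta$, each $i\in S_t$ starts a path of $g^2$ distinct nodes of $S_t$. Cut this path into $g$ blocks of $g$ consecutive nodes. If some block is entirely positive, then $i\in U_t$. The probability that none is entirely positive is at most $(ge^{-hC})^g\le L^{-3}$. Summing over $i$ gives the first claim.

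There are at most $Ld^{2g}$ connected sets of $g$ nodes, since each is covered by a walk of fewer than $2g$ steps. With probability at least $1-L^{-2}$, none of those disjoint from $S_{t+h}$ is entirely positive. Every seed is then within distance $g$ of $S_{t+h}$, which gives the second claim. □

**Theorem 5** (N-Census, Asymptotic Optimality). *For sparse networks, and gradual or massive propagation, both $J_{\boldsymbol D}(\bar\tau)$ and $\inf_{\tau\in\mathcal C_\gamma}J_{\boldsymbol D}(\tau)$ equal*

$$T_{\boldsymbol D}+o(T_{\boldsymbol D}+\log\eta),$$

*where $T_{\boldsymbol D}$ is computed with $n=\eta$. In particular, for a single jump of size $\lceil\eta^\sigma\rceil$, with $0<\sigma\le1$ and $\log\gamma=\eta^{o(1)}$, the optimal delay is*

$$\big((1-2\sigma)^++o(1)\big)\frac{\log\eta}{C}.$$

*Proof.* The lower bound is Theorem 2, and the upper bound is proved in Appendix C. The last statement follows from (9) and $H(a,a)=a^+/C$. □

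Call a rule *symmetric* if it is unchanged by permutations of the data streams. S-CuSum is symmetric for every threshold.

**Corollary 1.** *On a sparse network, every symmetric rule in $\mathcal C_\gamma$ obeys the lower bound of Theorem 2 for the fully connected network.*

*In particular, let $\log\gamma=L^{o(1)}$, fix $\epsilon>0$, and consider a single jump with $\sqrt\eta\le\Delta\le\min\{\eta,L^{1/2-\epsilon}\}$. Then N-Census has delay $o(\log L)$, while every symmetric rule in $\mathcal C_\gamma$ has delay at least $(2\epsilon/\psi(2)-o(1))\log L$.*

*Proof.* The law of a symmetric rule depends only on the ordered change-points. On a connected graph, every ordered list is realized by some admissible $\boldsymbol\nu$. The rule therefore satisfies (1) on the complete graph and has the same delay there. The second statement follows from Theorem 5, from (9), and from the choice $s=2$ in (4). □

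## 6 Numerical Results

We evaluate the limiting formulas for $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$; no simulation is involved. Here $\psi(s)=Is(s-1)$ with $I=\mu^2/2$, and

$$I\cdot H(a,b)=\begin{cases}(\sqrt a+\sqrt b)^2,&b\ge0,\\(\sqrt{a-2b}-\sqrt{-b})^2,&-a/2\le b<0,\\a^+/2,&b<-a/2.\end{cases}$$

For $\eta=1$, $\Delta=L^{1-\beta}$ and $x=L^\zeta$, the last two branches give the constants of [7]. The first branch, with $b>0$, arises only when the bulk is large.

Table 1: Limiting delay in units of $(\log L)/I$, for a single jump with $\eta=\sqrt L$ and $\gamma=L$.

| Jump size $\Delta$ | Fixed-network formula $(\log\gamma)/(\Delta I)$ | Fully connected | Sparse |
|---|---|---|---|
| $1$ | 1 | 4.5 | 3.73 |
| $L^{1/8}$ | 0 | 1.87 | 1 |
| $L^{1/4}$ | 0 | 0.5 | 0 |
| $L^{3/8}$ | 0 | 0.125 | 0 |

The fixed-network formula can underestimate the optimal delay by an unbounded factor. The topology changes the leading constant even when the event stops at exactly $\eta$ nodes.

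## 7 Discussion

Several cases remain open. The two regimes do not cover an excess that grows far beyond $\log\gamma$ while changing its polynomial order during the detection period, as can happen under exponential growth. Networks with polynomial degrees lie between our two classes, and networks with little branching, such as paths, lie outside them. When $T_{\boldsymbol D}=o(\log n)$, we show only that the optimal delay is $o(\log n)$. We also make no claim of optimality under a constraint on the mean run length alone.

## A A Useful Lemma

For $\bar t>0$ and real $\alpha,\beta$, put

$$F_0(s)=\bar t\psi(s)+(1-s)\alpha+s\beta,\qquad F_1(s)=\bar t\psi(s)-(s-1)\alpha-(2-s)\beta.$$

Let $f_s^w$ be the density of $w$ independent samples from $e^{-\psi(s)}f_0^{1-s}f_1^s$.

**Lemma 2.** *Let $\lambda\to\infty$ and $w/\lambda\to\bar t$.*

*(i) If $F_0>0$ on $[0,1]$, then there are $\xi>0$ and probability densities $f_*$ such that, eventually,*

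$$f_0^w\ge e^{-(\alpha-\xi)\lambda}f_*\qquad\text{and}\qquad f_1^w\ge e^{-(\beta-\xi)\lambda}f_*.$$

*(ii) If $F_1>0$ on $[1,2]$, then there are $\xi,\bar\theta>0$ such that, whenever $\theta/\lambda\to\bar\theta$, the probability $q=P_1(Z_w\ge\theta)$ eventually satisfies*

$$q\ge e^{(\beta+\xi)\lambda}\qquad\text{and}\qquad qe^\theta\ge e^{(\alpha+\xi)\lambda}.$$

*Proof.* By Chebyshev's inequality, the set $\Omega_s=\{|Z_w-w\psi'(s)|\le w^{2/3}\}$ has $f_s^w$-probability tending to one. On $\Omega_s$, with $\psi$ and $\psi'$ evaluated at $s$,

$$\log\frac{f_0^w}{f_s^w}=w(\psi-s\psi')+o(w),\qquad\log\frac{f_1^w}{f_s^w}=w\big(\psi+(1-s)\psi'\big)+o(w).$$

(i) Let $s$ minimize $F_0$ on $[0,1]$, so that $sF_0'(s)\le0\le(1-s)F_0'(s)$. Then

$$\alpha+\bar t(\psi-s\psi')=F_0-sF_0'>0,\qquad\beta+\bar t\big(\psi+(1-s)\psi'\big)=F_0+(1-s)F_0'>0.$$

Take $f_*$ to be $f_s^w$ conditioned on $\Omega_s$.

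(ii) Let $s$ minimize $F_1$ on $[1,2]$. In the same way,

$$\bar t\big(\psi+(1-s)\psi'\big)-\beta=F_1-(s-1)F_1'>0,\qquad\bar t\big(\psi+(2-s)\psi'\big)-\alpha=F_1+(2-s)F_1'>0.$$

Take $\bar\theta$ slightly below $\bar t\psi'(s)>0$, and use $q\ge P_1(\Omega_s)$. □

In the remaining appendices, $T=T_{\boldsymbol D}$. We set $\lambda=T+\log n$ in the gradual regime and $\lambda=\log n$ in the massive regime, where $T=O(\log n)$.

It suffices to prove each bound along a subsequence of an arbitrary subsequence. We may thus assume that $T/\lambda\to\bar T$. We may also assume that $(a_0,b_0)/\lambda\to(\alpha,\beta)$ in the gradual regime and $(a,b)/\lambda\to(\alpha,\beta)$ in the massive regime. In both cases $\alpha\ge\beta$, and in the latter $\bar T=H(\alpha,\beta)$. The symbol $\xi$ denotes a small positive constant, which may be decreased finitely many times.

## B Proof of Theorem 2

Assume $\bar T>0$, fix $0<\bar t<\bar T$, and put $t=\lfloor\bar t\lambda\rfloor$ and $M=m(t)$. We construct two mixtures over admissible change-point vectors. Under $P$, the propagation is $\boldsymbol D$ and $\nu_{(\eta)}=1$. Under $Q$, at most $k$ nodes are ever affected.

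It suffices to show that $P(\tau\le t)\to0$ uniformly over $\mathcal C_\gamma$, since $J_{\boldsymbol D}(\tau)\ge tP(\tau>t)$. As $T=O(x+\log n)$, we have $\log t=o(x)$, and (1) gives $Q(\tau\le t)\le e^{-(1-o(1))x}$. Let $R$ be the likelihood ratio of $P$ to $Q$ for the samples up to time $t$, together with any side information. Then

$$P(\tau\le t)\le e^yQ(\tau\le t)+P(\log R>y).$$

It is therefore enough to prove that

$$P\big(\log R\le(1-\xi)x\big)\to1\quad\text{for some }\xi>0.\tag{10}$$

### B.1 The Two Mixtures

Put $k'=\lfloor k/200\rfloor$ and $N=\lfloor n/60\rfloor$, so that eventually $k'\le N/3$.

**Lemma 3.** *For large $L$ there are disjoint sets $\Gamma,B_1,B_2,B_3$, with $|\Gamma|=k-k'$ and $|B_i|=N$, such that $\Gamma\cup B$ is empty or connected for every $B\subseteq B_1\cup B_2\cup B_3$.*

*Proof.* This is clear for a complete graph. In the sparse case put $r=k-k'$. We find a connected set $\Gamma$ of size $r$ with at least $r/12\ge3N$ outside neighbors.

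Take a spanning tree with at least $L/4$ leaves. Its non-leaves form a subtree. If this subtree has at most $r$ nodes, add leaves until it has $r$. All $L-r\ge L/2$ remaining nodes are then neighbors.

Otherwise, cut a depth-first tour of the subtree into at most $3L/r$ stretches of at most $r$ entries each. Some stretch is adjacent to at least $r/12$ leaves. Enlarge it within the subtree to a connected set of size $r$. □

Suppose that $M\le N$. Declare each of the first $M$ excess nodes either *deleted* or *exchanged*, and let $M_e\le k'$ be the number exchanged. Under $P$:

* The bulk is $\Gamma$ together with a uniformly random $k'$-subset of $B_1$, and it is affected at time 1.
* The exchanged nodes occupy fixed positions in $B_2$.
* Each deleted node is placed independently and uniformly in its own block of $N'=\lfloor N/M\rfloor$ nodes of $B_3$.
* Excess node $j$ changes at time $1+\delta_j$. After time $t$, the event continues in any admissible way consistent with $\boldsymbol D$.

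Under $Q$, the deleted nodes are never affected, the random subset of $B_1$ has size $k'-M_e$, and nothing changes after time $t$. Everything else is as under $P$. Exactly $k$ nodes are affected under $Q$. The likelihood ratio factors as $R=R_dR_e$, with factors from $B_3$ and $B_1$ respectively.

We also use a *degenerate* construction, which needs no bound on $M$. Here $P$ is a single admissible configuration with a connected or empty bulk, all excess nodes are deleted, and $N'=1$.

**Lemma 4.** *For $0<u\le1$,*

$$\log\mathbb E_PR_d^u\le\sum_{j\text{ deleted}}\log\Big(1+e^{(t-\delta_j)\psi(1+u)}(N')^{-u}\Big).$$

*Proof.* The ratio $R_d$ is a product of independent factors. The factor for node $j$ is the average of $e^{Z_i[1+\delta_j,t]}$ over its block. Separate the affected node's term using $(y+z)^u\le y^u+z^u$. That term contributes $e^{(t-\delta_j)\psi(1+u)}(N')^{-u}$. The other terms have total mean at most one, so they contribute at most one by Jensen's inequality. □

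**Lemma 5.** *Suppose that $f_0^t\ge p_0f_*$ and $f_1^t\ge p_1f_*$, where $f_*$ is a probability density and $0<p_0,p_1<1$. Put*

$$\mu_0=(N-k')p_0,\qquad\mu_1=k'p_1,\qquad\Psi=M_e\log(1+M_e/\mu_0).$$

*If $M_e=o(\mu_1)$, $M_e^2=o(x\mu_1)$ and $\Psi=O(x)$, then, with suitable side information, $\log R_e\le\Psi+o_P(x)$.*

*Proof.* Assume $M_e\ge1$. Generate each stream in $B_1$ from $f_*$ with probability $p_0$ or $p_1$, according to its status, and from the normalized remainder otherwise. Call the streams drawn from $f_*$ *ambiguous*. Reveal which streams are ambiguous, and reveal the status of all the others.

Given the numbers of revealed affected and revealed unaffected streams, everything observed has the same law under $P$ and $Q$. Under $P$, the numbers of ambiguous affected and unaffected streams are independent, with $A_1\sim\mathrm{Bin}(k',p_1)$ and $A_0\sim\mathrm{Bin}(N-k',p_0)$. To produce the same revealed counts, $Q$ needs $A_1-M_e$ and $A_0+M_e$ ambiguous streams.

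The event $A_1>M_e$ has probability tending to one. On it,

$$R_e=\prod_{i=1}^{M_e}\frac{(k'-i+1)p_1}{A_1-i+1}\cdot\frac{A_0+i}{(N-k'+i)p_0}\le\Big(\frac{\mu_1}{A_1-M_e}\Big)^{M_e}\Big(\frac{A_0+M_e}{\mu_0}\Big)^{M_e}.$$

The logarithm of the first factor is $O_P(M_e/\sqrt{\mu_1}+M_e^2/\mu_1)=o_P(x)$. The logarithm of the second is at most

$$\Psi+\frac{M_e(A_0-\mu_0)}{\mu_0+M_e}.$$

The last term has mean zero and variance at most $M_e^2/(\mu_0+M_e)\le\Psi=O(x)$. Since $x\to\infty$, it is $o_P(x)$. □

### B.2 Gradual Propagation

Write $\phi_j=\phi_j(T-1)$. Then $\sum_j\phi_j<x$, $\phi_j\le I\lambda$ and $M\le xe^{o(\lambda)}$. We use the elementary bound

$$\log(1+e^z)\le(z+y)^++e^{-y},\qquad y\ge0.\tag{11}$$

If $\alpha=0$, take the degenerate construction. If $\alpha>0$, then $M=o(N)$, and we take the general one. In both cases $\log N'\ge a_0-o(\lambda)$.

If $\beta=0$, delete all $M$ nodes, and note that $\rho(T-1,b_0)=IT-o(\lambda)$. If $\beta>0$, delete node $j$ when $I(T-1-\delta_j)\le\rho(T-1,b_0)$, and exchange it otherwise.

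*Deleted nodes.* Uniformly over deleted $j$, we have $\phi_j\ge I(T-\delta_j)-a_0-o(\lambda)$. Since $\bar t<\bar T$ and $\psi(1+u)/u\to I$ as $u\downarrow0$, there are fixed $u,\xi>0$ such that

$$(t-\delta_j)\psi(1+u)/u-\log N'\le\phi_j-2\xi\lambda.$$

Lemma 4 and (11) give

$$\log\mathbb E_PR_d^u\le u\sum_{j\text{ deleted}}(\phi_j-\xi\lambda)^++Me^{-u\xi\lambda}.$$

The last term is $o(x)$. By Markov's inequality,

$$\log R_d\le\sum_{j\text{ deleted}}(\phi_j-\xi\lambda)^++o_P(x).$$

*Exchanged nodes.* Here $\beta>0$. Some term of (6) is positive at time $T$, so $\rho(\bar T,\beta)\ge\alpha>0$. By (5), we can choose $\alpha'$ with

$$\rho(\bar t,\beta)<\alpha'<\rho(\bar T,\beta).$$

Lemma 2(i) applies to $(\alpha',\beta)$. It gives $\mu_1\ge xe^{\xi\lambda}$ and $\mu_0\ge xe^{(\alpha-\alpha')\lambda}$. Thus $M_e=o(\mu_1)$ and $M_e^2=o(x\mu_1)$. In particular $M_e\le k'$, as the construction requires.

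For exchanged $j$, we have $\phi_j\ge\rho(T-1,b_0)-a_0$, and hence $\log(M_e/\mu_0)\le\phi_j-2\xi\lambda$. By (11),

$$\Psi\le\sum_{j\text{ exchanged}}(\phi_j-\xi\lambda)^++o(x)=O(x).$$

So Lemma 5 applies. Adding the two bounds, and taking $\xi<I$, gives

$$\log R\le\sum_j(\phi_j-\xi\lambda)^++o_P(x)\le(1-\xi/I)x+o_P(x).$$

This proves (10).

### B.3 Massive Propagation

Here $x\le\Delta\le M\le\Delta n^{o(1)}$. Since $H(\alpha,\beta)>0$, we have $\alpha>0$. From $(n+\Delta)/\Delta\ge e^a$ it follows that $M=o(N)$ and $n+\Delta\sim n$.

*Case 1: $\beta>0$.* In the same way, $\eta+\Delta\sim\eta$. Exchange all $M$ nodes. The inequality $\bar t<H(\alpha,\beta)$ implies $F_0>0$ on $[0,1]$. Lemma 2(i) gives

$$\min\{\mu_0,\mu_1\}\ge n^\xi M^2/x\ge n^\xi M.$$

Thus $M\le k'$ and $\Psi\le M^2/\mu_0=o(x)$, and Lemma 5 yields (10).

In the remaining cases $\beta\le0$. By (4), there is $s\in(1,2]$ with $F_1(s)<0$. Passing to a further subsequence, either $\eta+\Delta=\Delta n^{o(1)}$, or $\eta\ge\Delta n^\xi$.

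*Case 2: $\beta\le0$ and $\eta+\Delta=\Delta n^{o(1)}$.* Then $M=xn^{-\beta+o(1)}$ and $N'=n^{\alpha-\beta+o(1)}$. Delete all $M$ nodes. Lemma 4 with $u=s-1$ gives

$$\log\mathbb E_PR^{s-1}\le Me^{t\psi(s)}(N')^{1-s}=xn^{F_1(s)+o(1)}=o(x).$$

Markov's inequality yields (10).

*Case 3: $\beta\le0$ and $\eta\ge\Delta n^\xi$.* Exchange all $M=o(k')$ nodes. We bound $P(\tau\le t)$ directly. Let $\chi$ be the Neyman–Pearson test of $Q$ against $P$ at level $t/\gamma$, and let $\pi$ be its power. It suffices to show that $\pi\to0$.

The likelihood ratio is proportional to $e_{k'}/e_{k'-M}$, where $e_j$ is the $j$th elementary symmetric polynomial in the variables $\Lambda_i=e^{Z_i[1,t]}$, $i\in B_1$. Write $e_j=e_j'+\Lambda_ie_{j-1}'$, where $e'_j$ omits $\Lambda_i$. Newton's inequalities imply that $e'_j/e'_{j-1}$ is nonincreasing in $j$. The likelihood ratio is therefore nondecreasing in each $\Lambda_i$. Consequently, the rejection probability of $\chi$ is nondecreasing in the number of affected nodes in $B_1$.

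Put $M'=M+3\sqrt{k'x}$. Since $\beta\le0$, we have $M'=\Delta n^{o(1)}=o(k')$. Under $P'$ and $Q'$, let the nodes of $B_1$ be affected at time 1 independently, with probabilities $k'/N$ and $(k'-M')/N$ respectively.

By the central limit theorem, $P'$ has at least $k'$ affected nodes with probability at least $1/3$. By Chernoff's bound, $Q'$ has more than $k'-M$ with probability at most $e^{-x}$. Monotonicity gives

$$\mathbb E_{P'}\chi\ge\pi/3,\qquad\mathbb E_{Q'}\chi\le t/\gamma+e^{-x}\le e^{-x/2}.$$

Bound the divergence of each stream by its chi-square divergence, and use $y+z\ge y^{s-1}z^{2-s}$. This gives

$$\begin{aligned}\mathrm{KL}(P'\|Q')&\le2M'^2\int\frac{(f_0^t)^2+(f_1^t)^2}{Nf_0^t+k'f_1^t}\\&\le2M'^2\Big(\frac1N+N^{1-s}(k')^{s-2}e^{t\psi(s)}\Big)\\&=x\big(n^{-\alpha+o(1)}+n^{F_1(s)+o(1)}\big)=o(x).\end{aligned}$$

The data processing inequality gives $(\pi/3)(x/2)\le\mathrm{KL}(P'\|Q')+\log2$. Hence $\pi\to0$.

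In every case $P(\tau\le t)\to0$. Letting $\bar t\uparrow\bar T$ proves the theorem. □

## C Proof of Theorem 3 and of the Upper Bound in Theorem 5

We treat both algorithms together and write $\tau$ for either one. For Census, set $h=0$ and $U_t=V$. In both cases, by Lemma 1, if $|S_t|\ge\eta$ then with probability tending to one,

$$S_t\subseteq U_t,\qquad|U_t|\le(n+|S_{t+h}|)\,n^{o(1)}.\tag{12}$$

Write $\nu=\nu_{(\eta)}$. All estimates below use only samples from time $\nu$ onward. They hold conditionally on any past, and uniformly over admissible $\boldsymbol\nu$ with the given $\boldsymbol D$.

Suppose that node $i$ is affected during the last $w$ samples, and let $s<1$ be one of the tilts. Then $Y_i[t]\ge sZ_i[t-w+1,t]-w\psi(s)$. So (2) gives, whatever the earlier samples,

$$\mathbb P(Y_i[t]\le y)\le\exp\Big(\frac{w\psi(s)+(1-s)y}{s}\Big).\tag{13}$$

**Lemma 6.** *If $|S_{t'}|\ge k+j_*$, where $j_*\ge1$ and $x=O(j_*\lambda)$, then the conditional mean of $(\tau-t')^+$, given the samples up to time $t'$, is $O(\lambda)$.*

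*Proof.* We have $c\le\log(g^3L)=O(\lambda)$. Choose a constant $A$ such that $j_*(\kappa A\lambda-c)\ge2x+1$. Apply (13) with a tilt in $[1/3,2/3]$. There is $w=O(\lambda)$ such that $Y_i[t'+w]\ge A\lambda$ for all $i\in S_{t'}$ with probability at least $1-1/L$.

By (12), an alarm is then raised by time $t'+w+h$ with conditional probability at least $1/2$. The same argument applies to each later block of $w+h$ samples. The conditional mean is thus at most $2(w+h)$. □

Fix $0<\epsilon<1/2$. In each regime we exhibit a time $t\le\nu+T+\epsilon\lambda+o(\lambda)$ at which a test fires with probability tending to one, and at which the hypothesis of Lemma 6 holds. That lemma, applied at $t'=t+h$, then gives

$$J_{\boldsymbol D}(\tau)\le T+\epsilon\lambda+o(\lambda).$$

Since $\epsilon$ is arbitrary, this proves both upper bounds.

### C.1 Gradual Propagation

Put $w=\lceil T+\epsilon\lambda\rceil$ and $t=\nu+w-1$. Let $j_*\ge1$ be the number of positive terms $\phi_j(T)$. These belong to the first $j_*$ excess nodes, which have $\delta_j<T$. Each term is at most $I\lambda$, so $x\le j_*I\lambda$.

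Also $|S_{t+h}|\le k+m(2\lambda)$. On the event (12), we therefore have $c\le a_0+o(\lambda)$.

Assign a target value to each of the first $k+j_*$ nodes. For a bulk node the target is $y_0$, and for excess node $j$ it is $y_j$, where

$$y_0=\rho(T,b_0)+\xi\lambda,\qquad y_j=\min\{I(T-\delta_j),\rho(T,b_0)\}+\xi\lambda\le y_0.$$

Call a node *bad* if $Y_i[t]$ is below its target.

Since $\rho(T,b_0)>0$, we have $TI_0>b_0$, and so $\rho(\bar T+\epsilon,\beta)>0$. By (5), there are $s\in(0,1)$ and $\xi>0$ with

$$(\bar T+\epsilon)\psi(s)+(1-s)\big(\rho(\bar T,\beta)+\xi\big)<-s(\beta+\xi).$$

Apply (13) with the tilt nearest to $s$. A bulk node is bad with probability at most $e^{-b_0-\xi\lambda}$.

Excess node $j$ has at least $T-\delta_j+\epsilon\lambda$ post-change samples, and $-\psi(s)/(1-s)\to I$ as $s\uparrow1$. Apply (13) with the tilt nearest to a fixed $s$ sufficiently close to one. After decreasing $\xi$, this node is bad with probability at most $e^{-\xi\lambda}$, uniformly in $j$.

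Since $ke^{-b_0}\le x$, the expected number of bad nodes is at most $(x+j_*)e^{-\xi\lambda}$. With probability tending to one, there are at most $j_*e^{-\xi\lambda/2}$ of them.

Suppose that every one of these $k+j_*$ nodes met its target. Because $y_0\ge y_j$ and $y_0=O(\lambda)$, the left side of (3) would be at least

$$\sum_{j\le j_*}(\kappa y_j-c)^+\ge\sum_{j\le j_*}\big(\phi_j(T)+\xi\lambda/2\big)\ge x+j_*\xi\lambda/2.$$

Each bad node lowers this bound by at most $y_0$. The statistic is therefore at least $x+j_*\xi\lambda/3$ with probability tending to one. As $x/g+\log2=o(j_*\lambda)$, the sum test fires.

### C.2 Massive Propagation

Put $\bar t=\bar T+\epsilon$. Choose $w\in\mathcal G$ with $w/\lambda\to\bar t$, and let $t=\nu+t_0+w-1$. At least $K=k+\Delta$ nodes are affected throughout the last $w$ samples, and Lemma 6 applies with $j_*=\Delta$.

Condition on a set $U=U_t$ satisfying (12). By (7), $|U|\le(n+\Delta)n^{o(1)}$. For a threshold $\theta$, put

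$$y=(q-p)\Delta,\qquad v=|U|p+Kq(1-q).$$

We claim that some $\theta\in\mathcal G$ satisfies

$$y\ge x/2,\qquad v\le n^{-\xi}y^2/x.\tag{14}$$

If $\beta\ge0$, then $F_0(s)<0$ for some $s\in(0,1)$. Choose $\theta$ with $\theta/\lambda\to\alpha-\beta$. By (2), $p\le e^{-a}n^{-2\xi}$ and $1-q\le e^{-b}n^{-2\xi}$, and both tend to zero. Hence $y\ge\Delta/2$ and $v\le n^{-2\xi+o(1)}\Delta^2/x$, which gives (14).

If $\beta<0$, then $F_1>0$ on $[1,2]$. Lemma 2(ii) provides $\theta\to\infty$ with $q\ge e^bn^{2\xi}$ and $qe^\theta\ge e^an^{2\xi}$. A change of measure gives $p\le e^{-\theta}q\le q/2$. Hence $y\ge q\Delta/2\ge x/2$, and

$$v\le|U|p+Kq\le q^2\big(|U|e^{-a}+Ke^{-b}\big)n^{-2\xi}\le n^{-2\xi+o(1)}q^2\Delta^2/x.$$

This again gives (14).

The reference variable $N_0$ is a sum of independent indicators with variance at most $v$. Bennett's inequality and (14) give

$$\mathbb P\big(N_0\ge\mathbb EN_0+y/2\big)\le\exp\Big(-\frac y4\log\Big(1+\frac{xn^\xi}{2y}\Big)\Big)\le\exp\Big(-\frac x8\log(1+n^\xi)\Big).$$

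The last step uses that $y\log(1+A/y)$ is increasing in $y$ for $A>0$. The right side is eventually below $1/(2g^4\gamma)$. So the count test fires whenever $\hat N\ge\mathbb EN_0+y/2$.

Finally, $\hat N$ stochastically dominates the sum of independent $\mathrm{Bin}(K,q)$ and $\mathrm{Bin}(|U|-K,p)$ variables. This sum has mean $\mathbb EN_0+y$ and variance at most $v$. By Chebyshev's inequality, the test fails to fire with probability at most $4v/y^2$, which tends to zero. □
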